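\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\dom}{\mathcal{S}}
\newcommand{\dist}{d_{\mathcal{S}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\fd}{\tilde{\rho}}
\newcommand{\kstar}{k^{\star}}

\title{A Short Proof of Consistency for Spatial Nearest Neighbor Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy of a spatial prediction must usually be judged from observations made somewhere else. Burt, Shen and Broderick bounded the error of a nearest neighbor estimate of test risk at arbitrary fixed sites. They also showed that minimizing the bound over the number of neighbors gives a consistent estimator on the unit cube. Their route to consistency passes through a tail bound, two oracle inequalities, a covering-number estimate and a rate of convergence. We replace this chain with two observations. Pairing a random test site with a random neighbor controls both bias and variance. And walking away from a test site in equal steps finds enough neighbors. The pairing also gives the finite-sample bound with its original constants. Our proofs are self-contained, and they strengthen consistency to convergence in mean square on any connected metric space with more than one point.
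\end{abstract}

\section{INTRODUCTION}

A temperature model may be needed in a handful of cities, or on a regular grid, while the measurements available for checking it come from wherever weather stations happen to stand. The average loss at the stations can then be far from the average loss at the places of interest. And since neither set of places need be a random sample, guarantees that rely on independent and identically distributed sites do not apply.

One remedy is to let each test site borrow the losses of its $k$ nearest validation sites. This idea comes from the covariate-shift literature \citep{loog,portier}. \citet{burt} analyzed it for fixed sites, and their main result has two parts. The first is a finite-sample error bound for every $k$ (the theorem in their Section 5.1). The second says that choosing $k$ by minimizing this bound gives an estimator that becomes exact as the validation sites fill the unit cube (the corollary in their Section 5.2). They call this estimator \emph{spatial nearest neighbors} (SNN). Other rules for choosing $k$ have their own consistency proofs \citep{kulkarni,wrongmodel}, but we know of no other proof for SNN.

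Here we give a simpler proof of both parts. We first fix the setting (Section~\ref{sec:risk}) and recall the estimator and the notion of consistency (Section~\ref{sec:snn}). We then review the steps of the existing argument (Section~\ref{sec:old}). We obtain the bound from a random pairing (Section~\ref{sec:bound}), and consistency from the pairing and a walk (Section~\ref{sec:walk}). The consistency proof uses no exponential inequality and makes no mention of volume or dimension. Appendix~\ref{app:related} credits the ideas we borrow. Appendix~\ref{app:proofs} contains the complete proofs, which quote nothing beyond Markov's inequality, Taylor's theorem and the intermediate value theorem.

\section{RISK AT FIXED TEST SITES}\label{sec:risk}

We work in the setting of \citet{burt}. The domain is a metric space $(\dom,\dist)$, with closed balls $B(S,a)$. It contains test sites $t_1,\dots,t_M$ and validation sites $S_1,\dots,S_N$. All sites are deterministic, and repeated sites are counted with multiplicity.

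\subsection{The Quantity to Be Estimated}

Fix a predictive method $h:\dom\to\mathcal Y$.

\begin{assumption}[Bounded Loss]\label{a:loss}
The loss $\ell$ maps $\mathcal Y\times\mathcal Y$ into $[0,\Delta]$, where $\Delta>0$.
\end{assumption}

\begin{assumption}[Common Data-Generating Process]\label{a:dgp}
The response at a test or validation site $S$ is $f(S,\chi(S),\epsilon)$. The function $f$ and the covariate field $\chi$ are fixed, and $\epsilon\sim P_\epsilon$ is drawn independently for each observation.
\end{assumption}

Write $e(S):=\EE\,\ell\bigl(f(S,\chi(S),\epsilon),h(S)\bigr)$ for the expected loss at $S$.

\begin{assumption}[Lipschitz Expected Loss]\label{a:lip}
There is an $L\ge0$ with $|e(S)-e(S')|\le L\,\dist(S,S')$ for all $S,S'\in\dom$.
\end{assumption}

\begin{definition}[Test Risk]
Let $Q$ be the empirical distribution of $t_1,\dots,t_M$. The \emph{test risk} is $R:=\frac1M\sum_{m=1}^M e(t_m)$.
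\end{definition}

\subsection{Borrowing Losses from Neighbors}

We observe the validation responses $Y_n$, and hence the losses $Z_n:=\ell(Y_n,h(S_n))$. By Assumptions~\ref{a:loss} and~\ref{a:dgp}, the $Z_n$ are independent, lie in $[0,\Delta]$, and have means $e(S_n)$.

For $1\le k\le N$, let $\tau^k(t)$ be the $k$th smallest of the numbers $\dist(t,S_1),\dots,\dist(t,S_N)$. The neighbor set $A^k(t):=\{n:\dist(t,S_n)\le\tau^k(t)\}$ has at least $k$ elements.\footnote{The proofs are unchanged under any tie-breaking rule that keeps at least $k$ of these indices and ignores the responses.} The \emph{$k$th-order fill distance} of the validation sites in the test sites is $\rho_k:=\max_m\tau^k(t_m)$.

\begin{definition}[$k$-Nearest Neighbor Estimator]\label{d:knn}
Set
\[
\hat R_k:=\sum_{n=1}^N w^k_nZ_n,
\qquad
w^k_n:=\frac1M\sum_{m=1}^M\frac{\mathbf 1\{n\in A^k(t_m)\}}{|A^k(t_m)|}.
\]
\end{definition}

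\section{SNN AND INFILL CONSISTENCY}\label{sec:snn}

For $\delta\in(0,1]$, put
\[
\beta_\delta:=\Delta\sqrt{\tfrac12\log\tfrac2\delta},
\qquad
F(k):=\rho_k+\beta_\delta\|w^k\|_2 .
\]
Let $T_2$ consist of those of $2,4,8,\dots$ that are at most $N$.\footnote{Adding $1$ to $T_2$ changes nothing below.} SNN is the estimator $\hat R_{\kstar}$, where $\kstar$ is any minimizer of $F$ over $T_2$. As in \citet{burt}, both $\delta$ and $\kstar$ are computed from the sites alone, so they are not random.

The \emph{fill distance} of the validation sites in the domain is $\fd:=\sup_{S\in\dom}\min_{n\le N}\dist(S,S_n)$. Thus every point of $\dom$ has a validation site within distance $\fd$.

\begin{definition}[Consistency under Infill Asymptotics]
An estimator is \emph{consistent under infill asymptotics} if, whenever Assumptions~\ref{a:loss}--\ref{a:lip} hold, it converges to $R$ in probability for every set of test sites and every sequence $S_1,S_2,\dots$ with $\fd\to0$ as $N\to\infty$.
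\end{definition}

\section{THE EXISTING ARGUMENT HAS SIX STEPS}\label{sec:old}

\citet[Appendices C.4 and C.5]{burt} reach consistency through the following results.
\begin{enumerate}
\item Hoeffding's inequality, which they quote.
\item The finite-sample bound, by separate calculations for the weights and for the bias.
\item An oracle inequality comparing the error at $\kstar$ with the minimum of $F$, by cases on $L$.
\item A second oracle inequality comparing powers of two with all integers.
\item A bound on $\rho_k$ in terms of $\fd$, through covering numbers and volumes of Euclidean balls.
\item A rate of convergence, from a choice of $k$ tuned to the dimension.
\end{enumerate}
They then send the failure probability $\delta$ to zero along with $\fd$.

The obstacle to a soft argument is that $\beta_\delta$ then diverges, so comparing $\kstar$ with a fixed $k$ does not control the bias. But $\beta_\delta$ grows only like $\sqrt{\log(1/\fd)}$. It is therefore enough to find $\fd^{-\alpha}$ validation sites near each test site, for some $\alpha>0$. In the cube, a single line segment supplies that many.

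\section{A PAIRING AND A WALK SUFFICE}

Throughout, $C_L:=\max(1,L)$.

\subsection{A Random Pairing Gives the Bound}\label{sec:bound}

\begin{theorem}[Finite-Sample Bound; \citealp{burt}]\label{t:bound}
Under Assumptions~\ref{a:loss}--\ref{a:lip}, let $1\le k\le N$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
|\hat R_k-R|
\;\le\; L\rho_k+\beta_\delta\|w^k\|_2
\;\le\; L\rho_k+\beta_\delta\sqrt{\max_{1\le n\le N}Q(B(S_n,\rho_k))/k}.
\]
\end{theorem}

The proof is in Appendices~\ref{app:pair} and~\ref{app:bound}. Choose a test site at random, and then one of its neighbors at random. The weight vector $w^k$ is the law of that neighbor. The two sites are at most $\rho_k$ apart, which bounds the bias. Given the test site, no neighbor has probability above $1/k$, which bounds the weights. These two facts control the first and second derivatives of the log moment generating function of the error.

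This proof is a condensation of the original one. It has the same ingredients, and the pairing takes the place of the calculations with indicators and double sums. Some concentration argument has to remain, since the case $L=0$, $k=N$ of Theorem~\ref{t:bound} is Hoeffding's inequality for identically distributed variables. We include that argument in full.

\subsection{A Walk Gives Consistency}\label{sec:walk}

\begin{theorem}[SNN Is Consistent on Connected Domains]\label{t:cons}
Let $\dom$ be connected and have more than one point. There is a $\rho_\dom>0$, depending only on $\dom$, such that under Assumptions~\ref{a:loss}--\ref{a:lip}, for all $\fd<\rho_\dom$ and $\delta\in(0,1]$,
\begin{equation}\label{e:rmse}
\bigl(\EE|\hat R_{\kstar}-R|^2\bigr)^{1/2}\le C_L\,(6+\beta_\delta)\,\fd^{1/3}.
\end{equation}
In particular, SNN is consistent under infill asymptotics if $\delta=\min(1,r)$ with $r\in[c\fd,C\fd]$ for constants $c,C>0$. It is also consistent if $\delta$ is held fixed.
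\end{theorem}

The case $\dom=[0,1]^d$, $\delta=\min(1,r)$ is the consistency result of \citet{burt}. The proof is in Appendix~\ref{app:cons} and does not use Theorem~\ref{t:bound}. Walk away from a test site in steps of length $3\fd$, and at each stop pick up the nearest validation site. The stops are too far apart to share a site, so $k$ stops give $\rho_k\le3k\fd$. Hence $F(k)\le3k\fd+\beta_\delta/\sqrt k$, which is small for $k\approx\fd^{-2/3}$. Meanwhile $C_LF(k)$ bounds the root mean squared error of $\hat R_k$ for every $k$.

In terms of Section~\ref{sec:old}, the pairing and one variance calculation replace steps 1--3. Step 4 disappears, because we compare $\kstar$ with a power of two from the start. The walk replaces steps 5 and 6, and it also shows that this power of two is at most $N$.

\textbf{The sharper rate on the cube is not lost.} Consistency no longer depends on the rate in step 6, but walking along all $d$ axes recovers it.

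\begin{corollary}[Rate on the Cube; cf.\ {\citealp[Appendix C.5]{burt}}]\label{c:rate}
Under Assumptions~\ref{a:loss}--\ref{a:lip}, let $\dom=[0,1]^d$ with the Euclidean metric, $N\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
|\hat R_{\kstar}-R|\le\max\bigl\{12\Delta,\;C_L(6\sqrt d+\beta_\delta)\bigr\}\,\fd^{\,d/(d+2)}.
\]
\end{corollary}

See Appendix~\ref{app:rate} for the proof.

\section{DISCUSSION}

The consistency of SNN comes down to two facts. Its objective bounds the root mean squared error up to a constant. And a dense design in a connected space has many sites near every point.

\textbf{Domains on the Sphere.} In their experiments with geographic data, \citet{burt} use great-circle distance and fix $\delta=0.1$. Their consistency result covers neither choice. Theorem~\ref{t:cons} covers both on any connected region, however irregular its boundary.

\textbf{Disconnected Domains.} Some hypothesis on $\dom$ is needed. Take $\dom=\{-1\}\cup[0,1]$, with a single test site at $-1$ and just one validation observation there. Let the loss be Bernoulli with unknown mean at $-1$, and zero elsewhere. Then $e$ is $1$-Lipschitz and $\fd$ can tend to zero, yet the data amount to one coin flip.

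\appendix

\section{EXTENDED RELATED WORK}\label{app:related}

The setting, SNN, Theorem~\ref{t:bound}, consistency on the cube and the exponent in Corollary~\ref{c:rate} are all due to \citet{burt}. Our contribution is the shorter route and the extension in Theorem~\ref{t:cons}. The individual tools are known.

\subsection{Random Neighbors and Couplings}
Drawing a uniformly random neighbor of a test point is the sampling algorithm of \citet{portier}. We use it only as a device in the proof. Bounding a Lipschitz bias through a coupling is the easy half of Kantorovich--Rubinstein duality, and \citet{sailing} apply that duality to bias in spatial regression.

\subsection{Concentration}
The exponential moment method in Appendix~\ref{app:bound} is that of \citet{hoeffding}. Reading the second derivative as a variance under a reweighted law is the textbook proof of his lemma \citep[Lemma 2.2]{blm}.

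\subsection{Consistency of Local Averages}
Proving consistency by second moments, from weights that are local and individually small, goes back at least to \citet{stone}. \citet{kpotufe} selects $k$ by balancing the neighbor radius against a variance term. \citet{kulkarni} give an elementary consistency proof for a data-dependent $k$ under arbitrary sampling. \citet{wrongmodel} prove consistency on metric spaces under a local infill condition, for a rule that increases $k$ once the current neighbors are close enough. These papers analyze their own selection rules, and not the minimizer of $F$. The walk combines two standard facts: well-separated points cannot share a point of a net, and distance from a fixed point maps a connected space onto an interval.

\section{PROOFS OF CLAIMS}\label{app:proofs}

\subsection{Preliminary Step: The Pairing}\label{app:pair}

Fix $k$. Draw $U\sim Q$, and then draw $J$ uniformly from $A^k(U)$. By Definition~\ref{d:knn}, $\Pr(J=n)=w^k_n$. Also $\dist(U,S_J)\le\rho_k$ always. Therefore
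\begin{equation}\label{e:bias}
|\EE\hat R_k-R|=\bigl|\EE[e(S_J)-e(U)]\bigr|\le L\rho_k .
\end{equation}
The event $J=n$ requires $U\in B(S_n,\rho_k)$, and given $U$ it has probability at most $1/k$. Since the weights sum to one,
\begin{equation}\label{e:weights}
\|w^k\|_2^2\le\max_n w^k_n\le\max_n Q(B(S_n,\rho_k))/k\le1/k .
\end{equation}
We will also use that any random variable $V$ with values in $[0,\Delta]$ has
\begin{equation}\label{e:var}
\Var V\le\EE(V-\Delta/2)^2\le\Delta^2/4 .
\end{equation}

\subsection{Proof of the Finite-Sample Bound}\label{app:bound}

\begin{proof}[Proof of Theorem~\ref{t:bound}]
The second inequality is \eqref{e:weights}. For the first, let $\sigma:=\Delta\|w^k\|_2/2$ and, using independence, write
\[
\psi(\lambda):=\log\EE\exp\bigl(\lambda(\hat R_k-R)\bigr)=-\lambda R+\sum_{n=1}^N\log\EE\exp(\lambda w^k_nZ_n).
\]
Then $\psi(0)=0$, and $|\psi'(0)|\le L\rho_k$ by \eqref{e:bias}. The second derivative of the $n$th summand is $(w^k_n)^2$ times the variance of $Z_n$ under the law with density proportional to $\exp(\lambda w^k_nZ_n)$. That law still lives on $[0,\Delta]$, so $\psi''\le\sigma^2$ everywhere by \eqref{e:var}. For $u>0$ and either sign, Markov's inequality and Taylor's theorem now give
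\[
\Pr\bigl(\pm(\hat R_k-R)\ge L\rho_k+u\sigma\bigr)
\le\exp\bigl(\psi(\pm u/\sigma)-uL\rho_k/\sigma-u^2\bigr)
\le\exp(-u^2/2).
\]
Take $u=\sqrt{2\log(2/\delta)}$. Then $u\sigma=\beta_\delta\|w^k\|_2$, and each of the two tails has probability at most $\delta/2$.
\end{proof}

\subsection{Proof of Consistency}\label{app:cons}

\begin{proof}[Proof of Theorem~\ref{t:cons}]
Fix two distinct points of $\dom$, at distance $2D$ from each other. Any $t\in\dom$ is at distance at least $D$ from one of them. So by connectedness, $\dist(t,\cdot)$ takes every value in $[0,D]$. In particular $\dom$ is infinite, and hence $\fd>0$.

Suppose $\fd<\rho_\dom:=\min(1,D/6)^3$, and put $a:=\fd^{1/3}$. Let $k$ be the power of two in $[a^{-2},2a^{-2})$. Then $k\ge2$ and $3k\fd<6a<D$.

\emph{The walk.} Let $t$ be a test site. For each $i=0,\dots,k-1$, take a point at distance $3i\fd$ from $t$, and a validation site within $\fd$ of that point. The distance from $t$ to this site lies in $[(3i-1)\fd,(3i+1)\fd]$. These intervals are disjoint, so we have found $k$ distinct sites within $6a$ of $t$. Thus $k\in T_2$ and $\rho_k\le6a$. By minimality of $\kstar$ and \eqref{e:weights},
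\[
F(\kstar)\le F(k)\le6a+\beta_\delta/\sqrt k\le(6+\beta_\delta)\,a .
\]

\emph{The second moment.} We have $\beta_\delta\ge\Delta/2$, because $\log2\ge1/2$. By \eqref{e:bias}, \eqref{e:var} and independence,
\[
\EE|\hat R_{\kstar}-R|^2\le L^2\rho_{\kstar}^2+\tfrac{\Delta^2}{4}\|w^{\kstar}\|_2^2\le C_L^2\,F(\kstar)^2 .
\]
The last two displays prove \eqref{e:rmse}.

Finally, if $\delta$ is fixed or $\delta\ge\min(1,c\fd)$, then $\beta_\delta=O(\sqrt{\log(1/\fd)})$ as $\fd\to0$. So the right side of \eqref{e:rmse} tends to zero, and Markov's inequality gives convergence in probability.
\end{proof}

\subsection{Proof of the Rate on the Cube}\label{app:rate}

\begin{proof}[Proof of Corollary~\ref{c:rate}]
Put $a:=\fd^{\,d/(d+2)}$. The error never exceeds $\Delta$, so we may assume $a\le1/12$. Then $a/\fd=a^{-2/d}>1$. Let $j$ be the power of two in $[a/\fd,2a/\fd)$, and let $k:=j^d$. Then $k\ge a^{-2}$ is a power of two, and $3j\fd<6a\le1/2$.

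From a test site $t$, take between $0$ and $j-1$ steps of length $3\fd$ along each axis, always toward the farther face. This gives $k$ points of the cube, any two at least $3\fd$ apart. Their nearest validation sites are therefore distinct, and lie within $3\sqrt d\,(j-1)\fd+\fd\le6\sqrt d\,a$ of $t$. Hence $k\in T_2$, and \eqref{e:weights} gives $F(\kstar)\le F(k)\le(6\sqrt d+\beta_\delta)a$. By Theorem~\ref{t:bound}, the error of $\hat R_{\kstar}$ is at most $C_LF(\kstar)$ with probability at least $1-\delta$.
\end{proof}

\end{document}
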